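# A Solvable Phase Beyond Core Percolation on Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a random $d$-uniform hypergraph of mean degree $c$, greedy leaf removal leaves a core once $c>c^*=\mathrm e/(d-1)$, and replica symmetry for the minimum vertex cover has been expected to fail from there on. We prove that for every $d\ge18$ it fails just above $c^*$ and is then restored. On an explicit interval $[c_1,c_2]$ above $c^*$, the limiting cover density has a closed form, and linear-time algorithms attain it to any fixed accuracy. The formula is wrong at every other $c>c^*$. As $d\to\infty$, $c_1\sim c^*$ and $c_2\sim\sqrt{\mathrm e/d}$, so the solvable range exceeds the core threshold by an unbounded factor. For large $d$, the linear programming relaxation is also asymptotically exact on part of this interval.

---

A hypergraph is a set of vertices together with a family of vertex sets, called hyperedges. The minimum vertex cover (MVC) problem asks for a smallest set of vertices that meets every hyperedge. Its complement is a maximum independent set, and exchanging vertices with hyperedges gives the minimum hyperedge cover (MHC) problem. Both problems are NP-hard, but many sparse instances are solved by greedy leaf removal (GLR). What GLR leaves behind is called the core.

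On Erdős–Rényi graphs the core appears at mean degree $\mathrm e$ [1,2], which is also where the replica symmetric (RS) solution of the MVC problem becomes unstable [3]. Coutinho, Zhou and Liu [4] extended GLR to general hypergraphs, computed its cores in mean-field theory, and used core size as a measure of the difficulty of covering. For $d$-uniform hypergraphs with Poisson degrees the threshold is $c^*=\mathrm e/(d-1)$. Takabe and Hukushima had found this value earlier. They argued that above it replica symmetry is broken [5] and the linear programming (LP) relaxation fails [6].

On the rigorous side, Semenov and Shabanov [7], following [8], proved that the cover density has a limit and evaluated it for small $c$. To our knowledge the limit has not been evaluated for any $d\ge3$ and $c>c^*$. Here we evaluate it on a whole interval of such densities, and find that the core threshold is not the end of the solvable range.

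Let $H$ have $n$ vertices and a Poisson number of hyperedges with mean $cn/d$, each formed by $d$ independent uniform vertices. Let $\tau(H)$ be its MVC size and $x(c)$ the limit in probability of $\tau(H)/n$. Write $m=d-1$. For $t>0$ put

$$\theta=\frac{mt}{(1+t)^m-1},\qquad \kappa=\theta+mt,\qquad a=\mathrm e^{-\kappa/m},\qquad b=(1+t)a .\tag{1}$$

Every $c>c^*$ equals $\theta\mathrm e^{\kappa}/m$ for exactly one $t$. For that $t$ define

$$x_{1/2}(c)=1-\frac a2\Big(1+\frac\theta d\Big)-\frac b2\Big(1+\frac\kappa d\Big),\qquad F(c)=\frac{\kappa(\theta+t)}{1+t}.\tag{2}$$

**Theorem 1.** *Let $d\ge18$. The set $\{c>c^*:F(c)\le1\}$ is an interval $[c_1,c_2]$ with $c^*<c_1<c_2$.*

1. *If $c\in[c_1,c_2]$, then $x(c)=x_{1/2}(c)$. For every $\delta>0$, a randomized linear-time algorithm returns a vertex cover that, with high probability, has size at most $\tau(H)+\delta n$.*
2. *If $c>c^*$ and $c\notin[c_1,c_2]$, then $x(c)>x_{1/2}(c)$.*
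3. *As $d\to\infty$, $c_1=c^*\big(1+(18+o(1))/d^2\big)$ and $c_2=(1+o(1))\sqrt{\mathrm e/d}$.*

Since $x_{1/2}$ is analytic, $x$ is non-analytic at both $c_1$ and $c_2$. Numerically, $(c^*,c_1,c_2)$ is about $(0.160,\,0.207,\,0.242)$ for $d=18$ and $(0.02746,\,0.02751,\,0.176)$ for $d=100$.

The new phase is separated from the GLR phase by replica symmetry breaking. Given a law $\mu$ on $[0,1]$, call independent samples $h_1,h_2,\dots$ of $\mu$ *fields*. Let $S$ be a sum of a Poisson$(c)$ number of independent copies of $u=\min(h_1,\dots,h_m)$. The RS functional is

$$\Phi(\mu)=\mathbb E\min(1,S)-\frac{cm}{d}\,\mathbb E\min(h_1,\dots,h_d).\tag{3}$$

Every $\Phi(\mu)$ is a lower bound on $x(c)$. We say that *replica symmetry holds* if $x(c)=\max_\mu\Phi(\mu)$.

**Theorem 2.** *For every $d\ge3$ there is $c_0>c^*$ such that replica symmetry holds for $c\le c^*$ and fails for $c^*<c<c_0$. For $d\ge18$ it holds again on $[c_1,c_2]$.*

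The statement for $c\le c^*$ is the leaf-removal result of [5], which our proof also yields. In part of the new phase, near-optimality can be certified in polynomial time.

**Theorem 3.** *There is an absolute constant $K_0$ such that, for all sufficiently large $d$ and $K_0\le cm\le m^{1/6}$, the minimum fractional vertex cover of $H$ has size $\tau(H)-o(n)$ with high probability.*

By duality, the same statements hold for the MHC problem on random hypergraphs with vertex degree $d$ and Poisson cardinalities.

Duality also suggests why the phase exists. When $d$ is large and $c$ is small, few vertices have degree above two. The dual problem then resembles edge cover on a graph, which is easy whatever the core. But for fixed $d$ the other vertices have positive density, and they impose further constraints on the edge cover. The condition $F<1$ says that the implications of these constraints spread subcritically. The main step of the proof shows that they remain subcritical while the many ties in the problem are broken at random.

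Several ingredients are borrowed. Fractional zero-temperature fields occur in the cavity analyses of satisfiability [9] and matchings [10]. Mézard and Tarzia [11] predicted both RS and symmetry-broken behaviour for covers of regular hypergraphs, which have no leaves. Our stability condition is of the "bug proliferation" type used for set packing in [12]. The lower bounds use the interpolation of [13,14], perturbed around an RS point in the manner of Toninelli [15]. The upper bound uses endogeny [16], unit-clause propagation [17] and dynamic messages [18]. The recent RS formula for hypergraph independent sets in [19] concerns partition functions at diverging degree, a different regime.

An extensive core therefore need not obstruct asymptotically optimal covering, even in the most basic random hypergraph. Three questions remain open here. Can an exact optimum be found in polynomial time on $[c_1,c_2]$? Is replica symmetry broken on all of $(c^*,c_1)$? Are there further windows, with fields in $\frac1j\mathbb Z$ for $j\ge3$?

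---

# Supplementary Information

## Organization

Sec. I recalls the local limit. Sec. II analyses the half-integer solution and locates the window. Sec. III proves the lower bounds. Sec. IV constructs the covers and completes Theorem 1. Secs. V and VI prove Theorems 2 and 3.

## I. Introduction

Adding a hyperedge changes $\tau$ by at most one. Hence $x$ is Lipschitz. Also, our model and the binomial model of [7] have the same limit, because they can be coupled to differ in $o(n)$ hyperedges.

The local limit of $H$ is the Poisson hypertree with root $o$. Each vertex has a Poisson$(c)$ number of child hyperedges, and each of these has $m$ child vertices. Seen from a hyperedge $e_0$, the limit consists of $d$ independent such trees. We allow independent random labels on the tree. The mass transport identity [20] states that, for nonnegative isomorphism-invariant $\varphi$,

$$\mathbb E\sum_{e\ni o}\varphi(o,e)=\frac cd\,\mathbb E\sum_{v\in e_0}\varphi(v,e_0).\tag{S1}$$

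Every bounded measurable function of the labelled rooted tree is an $L^1$ limit of *local rules*, meaning finite tables indexed by bounded neighbourhoods. The average of a local rule over $H$ converges in probability to its mean on the tree.

Suppose an invariant measurable rule selects a vertex set $C$ on the tree. Approximate it by a local rule, run that rule on $H$, and add one vertex from each uncovered hyperedge. For any $\delta>0$, this gives in linear time a cover whose size is, with high probability, at most

$$\Big(\mathbb P(o\in C)+\frac cd\,\mathbb P(e_0\cap C=\emptyset)+\delta\Big)n.\tag{S2}$$

We call $\mu$ a *fixed point* if $(1-S)_+$ has law $\mu$.

## II. Half-integer fields

With the notation (1) and $c=\theta\mathrm e^\kappa/m$, put $s=\kappa/(1+t)$, $X=\theta s$ and $Y=ts$. Since $\kappa=\theta(1+t)^m$,

$$\theta=cma^m,\qquad \kappa=cmb^m,\qquad s=cmab^{m-1},\qquad F=X+Y.\tag{S3}$$

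Bernoulli's inequality gives $\theta\le1\le\kappa$.

Let $\mu_t$ give masses $a$, $b-a$, $1-b$ to $1$, $\frac12$, $0$. The numbers of summands of $S$ equal to $1$ and to $\frac12$ are independent Poisson variables with means $ca^m$ and $c(b^m-a^m)=t$. Hence $\mathbb P(S=0)=a$ and $\mathbb P(S=\frac12)=at$, so $\mu_t$ is a fixed point. Moreover,

$$\Phi(\mu_t)=1-\frac{a+b}2-\frac{cm}{d}\cdot\frac{a^d+b^d}2=x_{1/2}(c).$$

Write $w=1+t$ and $\nu=t^2/(1+t)$. Factoring over roots of unity gives

$$\frac1X=\frac{(1+w+\dots+w^{m-1})^2}{m^2w^{m-1}}=\prod_{j=1}^{m-1}\Big(1+\frac{\nu}{4\sin^2(\pi j/m)}\Big).\tag{S4}$$

So $X<1$, and $X$ decreases in $t$. From $\mathrm d\ln\theta/\mathrm d\ln t=1-s$ we get

$$\frac{\mathrm d\ln c}{\mathrm d\ln t}=1-X+Y>0.\tag{S5}$$

Thus $t\mapsto c$ is an analytic increasing bijection from $(0,\infty)$ onto $(c^*,\infty)$.

**Lemma 1.** *For $m\ge17$, the set $\{t>0:F\le1\}$ is an interval $[t_1,t_2]$ with $0<t_1<t_2<1$, and $F<1$ in its interior. The corresponding $c_1,c_2$ satisfy Theorem 1(3).*

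*Proof.* We have $F=X\,(1+(w^m-1)/m)$. So $1-F$ has the sign of

$$P(w)=\sum_{|k|<m}(m-|k|)w^k-m(m-1)-mw^m .$$

The coefficients change sign three times, $P(1)=0$, $P'(1)=-m^2$, and $P(w)\to-\infty$ as $w\to\infty$. By Descartes' rule, $P$ has at most two roots in $(1,\infty)$, counted with multiplicity. It therefore suffices to find one point with $F<1$.

For $m=17$ and $t=0.11$ we have $w^m>5.895$. Hence $\theta<0.3821$ and $\kappa(\theta+t)<1.109<1+t$. With $w^m=\mathrm e^{2L}$ held fixed,

$$F=\Big(\frac{m\sinh(L/m)}{\sinh L}\Big)^2\Big(1+\frac{\mathrm e^{2L}-1}{m}\Big)$$

decreases in $m$. So such a point exists for all $m\ge17$. The bound $F\ge m\nu$ gives $t_2<1$.

Now fix $\gamma>0$ and let $m\to\infty$. For $t\le\gamma/m^2$ we have $1-X\sim m^2t^2/12$ and $Y\sim t$. At $t=\gamma/\sqrt m$ we have $F\to\gamma^2$. Hence $t_1\sim12/m^2$ and $t_2\sim m^{-1/2}$. Integrating (S5) gives $\ln(c_1/c^*)\sim m^2t_1^2/24+t_1\sim18/m^2$. Finally, $c=t\mathrm e^\kappa/(w^m-1)$ gives $c_2\sim t_2\mathrm e^{1/2}$. ∎

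**Lemma 2.** *For $m\ge14$ and $0<t\le1$,*

$$\frac{\mathrm d\ln(1-X)}{\mathrm d\ln t}\le\frac{2(1+s)}{1+\kappa}.$$

*Proof.* Let $N=1/X$. By (S4), $\mathrm d\ln N/\mathrm d\ln\nu\le\ln N$. So the left side is at most

$$\frac{2+t}{1+t}\cdot\frac{\ln N}{N-1}\le\frac{2+t}{(1+t)\sqrt N}.$$

The factors $j=1$ and $j=m-1$ in (S4) give $\sqrt N\ge1+m^2\nu/(4\pi^2)\ge1+m\nu/3$. On the other hand, $1\le\kappa\le1+mt$ gives

$$\frac{(2+t)(1+\kappa)}{2(1+t)(1+s)}=1+\frac{t(\kappa-1)}{2(1+t+\kappa)}\le1+\frac{mt^2}{2(2+t)}\le1+\frac{m\nu}3 .\qquad∎$$

For $c<c^*$ we use the following convention. Put $t=0$, let $\theta<1$ solve $\theta\mathrm e^\theta=cm$, and set $\kappa=s=\theta$ and $a=b=\mathrm e^{-\theta/m}$. Then $\mu_0$ is a fixed point on $\{0,1\}$, and (S3) holds with $X=\theta^2$, $Y=0$ and $F<1$.

## III. Lower bounds

### A. Interpolation

A *survey* is a law on $[0,1]$. Let $\pi$ be a law on surveys. To generate fields, draw an independent survey from $\pi$ for each field, and then draw the field from its survey. Write $\mathbb E'$ for the average over this last step and $\mathbb E$ for all other averages. For $y>0$ put

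$$L_y[f]=-\frac1y\,\mathbb E\ln\mathbb E'\mathrm e^{-yf},\qquad f_{\rm v}=\min(1,S),\qquad f_{\rm h}=\min(h_1,\dots,h_d).$$

The next lemma is a zero-temperature form of the bounds in [13,14].

**Lemma 3.** *We have $x(c)\ge L_y[f_{\rm v}]-\frac{cm}dL_y[f_{\rm h}]$. In particular, point surveys give $x(c)\ge\Phi(\mu)$ for every $\mu$.*

*Proof.* For $\lambda\in[0,1]$, take a Poisson$(\lambda cn/d)$ number of random hyperedges. Give each vertex $v$ an independent sum $S_v$ of a Poisson$((1-\lambda)c)$ number of minima of $m$ fields. The cost of a vertex set $C$ is $|C|+\sum_{v\notin C}S_v$ plus the number of hyperedges that miss $C$. Let $M$ be the least cost and $\phi(\lambda)=L_y[M]/n$. Then $\phi(0)=L_y[f_{\rm v}]$ and $\phi(1)=\mathbb E\tau(H)/n$.

Let $\eta_v\in[0,1]$ be the increase in $M$ when $v$ is required to lie in $C$. A new hyperedge $\{v_1,\dots,v_d\}$ increases $M$ by exactly $\min_i\eta_{v_i}$. A new summand of $S_v$ increases it by $\min(\eta_v,h_1,\dots,h_m)$.

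Let $\langle\cdot\rangle$ be $\mathbb E'$ tilted by $\mathrm e^{-yM}$, and put $\Psi(z_1,\dots,z_d)=-y^{-1}\ln\langle\mathrm e^{-y\min z_i}\rangle$. With independent uniform vertices $v_i$,

$$\phi'+\frac{cm}dL_y[f_{\rm h}]=\frac cd\,\mathbb E\big[\Psi(\eta_{v_1},\dots,\eta_{v_d})-d\,\Psi(\eta_{v_1},h_1,\dots,h_m)+m\,\Psi(h_1,\dots,h_d)\big].$$

Expand the logarithm, using independent samples from $\langle\cdot\rangle$ indexed by $l$:

$$\Psi=\sum_{k\ge1}\frac1{yk}\int_{[0,1]^k}\Big\langle\prod_{i=1}^d\prod_{l=1}^k\mathbf 1\{z_i^l>\xi_l\}\Big\rangle\prod_{l=1}^k y\mathrm e^{-y\xi_l}\,\mathrm d\xi_l .$$

Now average over the $v_i$ and the new surveys $Q$. The three integrands combine into $\langle U^d-dUV^m+mV^d\rangle$, where

$$U=\frac1n\sum_v\prod_l\mathbf 1\{\eta_v^l>\xi_l\},\qquad V=\mathbb E\prod_lQ((\xi_l,1]).$$

This is nonnegative by convexity. Integrate over $\lambda$. ∎

### B. An instability criterion

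Let $\mu$ be a fixed point. Take independently a field $g$ and two minima $\varrho,\varrho'$ of $m-1$ fields. Let $\omega$ be a finite measure on intervals with endpoints in $\operatorname{supp}\mu$. Writing $|\cdot|$ for length, define

$$Q_{\rm h}=\iint\mathbb E\,\big|I\cap I'\cap[0,\varrho]\big|^2\,\omega(\mathrm dI)\,\omega(\mathrm dI'),$$

$$Q_{\rm v}=\iint\mathbb E\,\big|(I\cap[0,\varrho])\cap\big(g-(I'\cap[0,\varrho'])\big)\big|^2\,\omega(\mathrm dI)\,\omega(\mathrm dI').$$

**Lemma 4.** *If $cmQ_{\rm v}>Q_{\rm h}$ for some $\omega$, then $x(c)>\Phi(\mu)$.*

*Proof.* View $\omega$ as a symmetric measure on pairs of endpoints $(h,h')$. Both forms are weakly continuous, so we may assume that $\omega$ has bounded density with respect to $\mu\otimes\mu$. Let $\omega_1$ be its marginal.

For small $\varepsilon$, let $\pi$ place the measure $\mu-4\varepsilon\omega_1$ on point surveys and $4\varepsilon\omega$ on the surveys $(\delta_h+\delta_{h'})/2$. A single field still has law $\mu$. Two fields drawn independently from the same survey have law

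$$\int\delta_h\otimes\delta_h\,\mathrm d\mu-\varepsilon\int(\delta_h-\delta_{h'})^{\otimes2}\,\mathrm d\omega .$$

Expanding the product of these laws gives, for $f=f_{\rm v}$ or $f_{\rm h}$,

$$\mathbb E\operatorname{Var}'f=\varepsilon\Big[\sum_i(\Delta_if)^2\Big]-\varepsilon^2\Big[\sum_{i<k}(\Delta_i\Delta_kf)^2\Big]+O(\varepsilon^3).$$

Here $\Delta_i$ is the difference in coordinate $i$ between the two endpoints. The brackets integrate differenced coordinates against $\omega$, integrate the others against $\mu$, and average over the number of summands. The error bound holds because that number has all exponential moments.

As a function of the $m$ fields in one summand, $f_{\rm v}$ is a constant plus $\min(g,h_1,\dots,h_m)$. Here $g$ is the positive part of one minus the other summands. It has law $\mu$, by the Poisson property and the fixed point equation. So the first-order terms cancel in

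$$\mathcal V=\mathbb E\operatorname{Var}'f_{\rm v}-\frac{cm}d\,\mathbb E\operatorname{Var}'f_{\rm h}.$$

At second order, pairs within one summand contribute $c\binom m2Q_{\rm h}$. Pairs in $f_{\rm h}$ contribute $\frac{cm}d\binom d2Q_{\rm h}$, with the opposite sign. As a function of two summands, $f_{\rm v}$ is a constant plus $\min(g,u+u')$, whose mixed difference over a rectangle $J\times J'$ is $-|J\cap(g-J')|$. So pairs in different summands contribute $\frac12c^2m^2Q_{\rm v}$. Altogether,

$$\mathcal V=-\frac{cm}2\,\varepsilon^2\,(cmQ_{\rm v}-Q_{\rm h})+O(\varepsilon^3).$$

Fix $\varepsilon$ with $\mathcal V<0$. Lemma 3 gives $x(c)\ge\Phi(\mu)-y\mathcal V/2+O(y^2)$. Take $y$ small. ∎

For $\mu=\mu_t$ with $t>0$, give weight $1$ to $[0,\frac12]$ and weight $s$ to $[\frac12,1]$. By (S3),

$$4Q_{\rm h}=b^{m-1}(1+X),\qquad 4cmQ_{\rm v}=b^{m-1}(Y+2X).$$

So $F>1$ implies $x(c)>x_{1/2}(c)$. This proves Theorem 1(2).

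## IV. Construction of the cover

Throughout this section, either $d\ge18$ and $c_1<c<c_2$, or $d\ge3$ and $c<c^*$. In both cases $F<1$.

### A. Fields on the tree

**Lemma 5.** *On the labelled tree there is an invariant solution of*

$$u_{e\to v}=\min_{v'\in e\setminus v}h_{v'\to e},\qquad S_{v\to e}=\sum_{f\ni v,\,f\ne e}u_{f\to v},\qquad h_{v\to e}=(1-S_{v\to e})_+\tag{S6}$$

*in which $h_{v\to e}$ is a measurable function of the branch at $v$ away from $e$. The fields pointing towards the root have law $\mu_t$.*

*Proof.* Start from independent vertex labels of law $\mu_t$ and iterate (S6) in parallel. Each iterate $h^{(k)}$ of a field pointing towards the root has law $\mu_t$. Let $p_k$ be the probability that $\mathbf 1\{h>0\}$ differs between iterates $k$ and $k+1$. Let $p_k'$ be the same probability for $\mathbf 1\{h=1\}$.

Change the inputs of (S6) from one iterate to the next, one at a time. At each change, the other inputs are independent with law $\mu_t$, and they are independent of the changing pair. There are three cases.

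- The event $S=0$ changes only if the input changes its positivity, the other $m-1$ inputs of its hyperedge are positive, and the other summands total $0$.
- If the other summands total $\frac12$, the event $S\le\frac12$ changes only if the input changes its positivity and those $m-1$ inputs are positive.
- If the other summands total $0$, the event $S\le\frac12$ changes only if the input changes to or from $1$ and those $m-1$ inputs equal $1$.

Summing over the inputs and using (S3),

$$p'_{k+1}\le sp_k,\qquad p_{k+1}\le Yp_k+\theta p_k' .$$

Since $Y+\theta s=F<1$, both sequences decay geometrically. By Borel–Cantelli, the fields pointing towards the root are eventually constant. By (S6) and induction on the distance from the root, so are the others. ∎

Put $S_v=\sum_{e\ni v}u_{e\to v}$ and $\ell_e=\min_{v\in e}h_{v\to e}$. Call $e$ *tied* if this minimum is attained at least twice. Since $S_v=S_{v\to e}+u_{e\to v}$,

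$$h_{v\to e}>u_{e\to v}\ \Rightarrow\ S_v<1,\qquad h_{v\to e}<u_{e\to v}\ \Rightarrow\ S_v>1.\tag{S7}$$

If $h_{v\to e}=u_{e\to v}$, then either $S_v=1$, or $S_{v\to e}>1$ and both values are zero.

The cover will contain every vertex with $S_v>1$ and no vertex with $S_v<1$. It remains to decide the *free* vertices, those with $S_v=1$.

### B. Breaking the ties

The fields now stay fixed. Each pair $v\to e$ also carries a *message*, which is open, in or out. Initially it is in if $S_{v\to e}>1$, and open otherwise. A message that has closed never changes.

The *rivals* of $v$ in $e$ are the vertices of $e\setminus v$ that attain the minimum $u_{e\to v}$.

- The hyperedge $e$ *calls* $v$ if the messages from all rivals to $e$ are out.
- It *blocks* $v$ if $u_{e\to v}>0$ and the message from some rival to $e$ is in.

These two events are permanent and mutually exclusive.

In an *ordinary round*, mark each vertex independently with probability $\varepsilon$. Then repeat the following parallel step infinitely often. An open message $v\to e$ becomes in if $v$ is marked or some $f\ne e$ calls $v$. Otherwise it becomes out if some $f\ne e$ blocks $v$. Each free vertex also has its own status, initially open, which is updated by the same rule using all $f\ni v$.

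We also allow one *clearing round*, which differs only in the marks. A message $v\to e$ counts as marked if $u_{f\to v}=\frac12$ for some $f\ne e$. A free vertex counts as marked if this holds for some $f$. A free vertex receives the value $\frac12$ either twice or never, so it is marked exactly when each of its messages is.

After finitely many rounds, let $C$ consist of the vertices with $S_v>1$ and the free vertices that are in. Call $e$ *good* if all $d$ messages to $e$ are closed and no two of them closed during the same round. Messages that were in initially belong to no round.

**Lemma 6.** $\ \mathbb P(o\in C)+\frac cd\,\mathbb P(e_0\cap C=\emptyset)\le\Phi(\mu_t)+c\,\mathbb P(e_0\text{ is not good})$.

*Proof.* We claim that a good hyperedge $e$ meets $C$ and satisfies

$$\sum_{v\in e\setminus C}u_{e\to v}=m\ell_e.\tag{S8}$$

By (S7), vertices that do not attain $\ell_e$ lie outside $C$. If $e$ is untied, its minimizer lies in $C$, and the claim follows.

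If $e$ is tied, then every $u_{e\to v}$ equals $\ell_e$. We need at least one minimizer in $C$, and exactly one if $\ell_e>0$. This is immediate if some minimizer has $S_{v\to e}>1$, so suppose that all minimizers are free.

The status of a minimizer $v$ copies its message to $e$, unless $e$ calls or blocks $v$ first. In that case $e$ decides it. Because $e$ is good, these two events occur in different rounds.

Suppose some minimizer sends in, and let $v$ be the first to do so. It cannot be blocked by $e$ earlier, so $v\in C$. No other minimizer is ever called by $e$. If $\ell_e>0$, each of them either has already sent out, or is blocked while its message is still open. So $v$ is the only one in $C$.

Suppose instead that all minimizers send out. The last one is called before its message closes, so it lies in $C$. The others are out before they are called. This proves the claim.

For every vertex, $\mathbf 1\{v\in C\}=\min(1,S_v)-S_v\mathbf 1\{v\notin C\}$. By (S1) and (S8),

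$$\mathbb P(o\in C)\le\mathbb E\min(1,S)-\frac{cm}d\,\mathbb E[\ell_{e_0};\,e_0\text{ good}].$$

Since $\ell_{e_0}\le1$ and good hyperedges are covered, the lemma follows. ∎

### C. The effect of one round

For a field and its message pointing towards the root, define

$$r=\mathbb P(h=1,\text{ open}),\qquad q=\mathbb P(h=\tfrac12,\text{ open}),$$

$$A=a+\mathbb P(h=\tfrac12,\text{ out}),\qquad B=A+q,\qquad \beta=b+\mathbb P(h=0,\text{ out}).$$

Initially $(r,A,B,\beta)=(a,a,b,b)$. A message with $h=1$ is never out.

Call $u_{f\to v}$ the *level* of a child hyperedge $f$ of $v$. Whether $f$ calls or blocks $v$ depends only on the branches below $f$. So the numbers of child hyperedges with different levels and histories are independent Poisson variables. At any step their means include the following.

| Kind of child hyperedge | Mean |
|---|---|
| level $0$, calling | $c(\beta^m-b^m)$ |
| level $\frac12$, calling | $c(A^m-a^m)$ |
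| level $\frac12$, blocking | $c(b^m-B^m)$ |
| level $\frac12$, neither | $c(B^m-A^m)$ |
| level $1$, blocking | $c(a^m-r^m)$ |
| level $1$, neither | $cr^m$ |

Between rounds, $r$ is the probability that the vertex has never been marked, has no calling child of level $0$, and has no child of positive level. Requiring instead exactly one child of positive level, from the fourth row, gives

$$q=cr(B^m-A^m).\tag{S9}$$

For the rest of Sec. IV, the constants $t,\theta,s,\kappa,X,Y$ of Sec. II carry a subscript $0$. Without a subscript, the letters denote functions of the current state:

$$\theta=cmrA^{m-1},\qquad s=cmrB^{m-1},\qquad X=\theta s,\qquad W=cm\beta^{m-1},$$

$$D_1=cmr^{d},\qquad D_2=\frac{cmq^2B^{m-1}}{1-X},\qquad D=D_1+D_2,\qquad R_i=WD_i,\qquad R=WD .$$

In the clearing round, every open message with a child of level $\frac12$ becomes in at the first step. Nothing else changes, because no message becomes out and no message with $h=1$ closes. So $r$ and $\beta$ are unchanged, and $q=0$ from then on. By (S9), a given message closes in this round with probability $q+q^2/(2r)\le(1+c)q$.

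When $q=0$, we omit all terms containing $q$ and all conditions on $X$.

**Lemma 7.** *If $X<1$ and $R<1$, an ordinary round changes $(r,A,B,\beta)$ by*

$$\frac{\varepsilon}{1-R}\Big(-r,\ \frac{sq}{1-X},\ -\frac q{1-X},\ D\Big)+O(\varepsilon^2),\tag{S10}$$

*and a given message closes in that round with probability $O(\varepsilon)$. The bounds are uniform on compact sets of such states with $r,q>0$, and on compact sets of such states with $r>0$ and $q=0$.*

*Proof.* Let $z_j=(z^r_j,z^A_j,z^B_j,z^\beta_j)$ be the absolute changes after $j$ steps of the round. A message that was open at the start closes by step $j+1$ exactly when it has a trigger. A trigger is a mark, or a child hyperedge that has begun to call or block by step $j$.

Two triggers occur with probability $O((\varepsilon+|z_j|)^2)$. Up to errors of this order, the table and (S9) give

$$\begin{aligned}
z^r_{j+1}&=r(\varepsilon+Wz_j^\beta), & z^A_{j+1}&=sz^B_j,\\
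z^B_{j+1}&=q(\varepsilon+Wz_j^\beta)+\theta z_j^A,\qquad & z^\beta_{j+1}&=cmr^mz^r_j+cmqB^{m-1}z_j^B .
\end{aligned}$$

The last equation counts newly blocked messages with $h=0$. Such a message has either one child of level $1$ or two children of level $\frac12$.

Write the system as $z_{j+1}=\varepsilon\mathbf v+Jz_j$, where $J\ge0$. When $q=0$, keep only the coordinates $r$ and $\beta$. The equation $z=\mathbf v+Jz$ has the positive solution

$$z=\frac1{1-R}\Big(r,\ \frac{sq}{1-X},\ \frac q{1-X},\ D\Big).$$

Since $z-J^2z=\mathbf v+J\mathbf v$ is positive in every coordinate, $J$ has spectral radius below one. Hence $\sum_i\|J^i\|$ is bounded on the stated compact sets. Induction on $j$, with the error terms included, gives $|z_j|=O(\varepsilon)$ for small $\varepsilon$. Letting $j\to\infty$ proves both assertions. ∎

### D. Subcriticality persists

Up to a change of time, (S10) is Euler's scheme for

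$$r'=-r,\qquad A'=\frac{sq}{1-X},\qquad B'=-\frac q{1-X},\qquad\beta'=D.\tag{S11}$$

**Lemma 8.** *Let $t_0>0$, and follow (S11) from $(a,a,b,b)$ on its maximal interval with $q>0$ and $X<1$. Then $R<1$ and $D/\beta<1$ throughout, and $q\to0$ at the end of the interval.*

*Proof.* The defect $Z=q-cr(B^m-A^m)$ satisfies $Z'=-Z$, so (S9) holds along the solution. Put $t=q/A$. By (S9), $\theta$, $s$ and $X$ are the same functions of $t$ as in Sec. II. With $\kappa=s(1+t)$,

$$(\ln q)'=-\frac{1+s}{1-X},\qquad(\ln t)'=-\frac{1+\kappa}{1-X}\le-2.\tag{S12}$$

Thus $t$ decreases and $X$ increases. Since $a\le A<B\le b$, the solution continues as long as $t$ stays away from zero. Hence $t\to0$ and $q\to0$.

By (S12) and Lemma 2, $q^2/(1-X)$ is nonincreasing. Therefore

$$(\ln D_1)'=-d,\qquad(\ln D_2)'\le-\frac{(m-1)q}{B(1-X)},\qquad(\ln W)'=\frac{(m-1)D}\beta.\tag{S13}$$

Initially $R_1=X_0$ and $R_2=Y_0^2/(1-X_0)$. So $R<1$ initially, because $X_0+Y_0<1$. The ratio $D/\beta$ starts at $R/\kappa_0<1$ and decreases. By (S13), $R_1'<0$ throughout.

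Suppose $R$ reaches $1$ for a first time. At that time $R_1<X_0\le X$, so $R_2>1-X$. Since $B\le b\le\beta$,

$$(1-X)^2<(1-X)R_2=W\,cmB^{m+1}\Big(\frac qB\Big)^2\le\Big(\frac{W\beta q}{B}\Big)^2 .$$

As $W=1/D$ at that time, this says

$$\frac D\beta<\frac q{B(1-X)}.$$

By (S13), $R_2'<0$. Hence $R'<0$, which is impossible when $R$ first reaches $1$ from below. ∎

### E. Proof of Theorem 1

Fix $\eta>0$, and then take $\varepsilon$ small. We run three stages.

1. Run ordinary rounds until $q<\eta$. By Lemma 8, the required part of the solution lies in a compact set where $X<1$ and $R<1$. By Lemma 7 and the convergence of Euler's scheme, $O_\eta(1/\varepsilon)$ rounds suffice. At the end, $R_1$ and $D_1/\beta$ are bounded away from $1$, uniformly for small $\varepsilon$.
2. Run the clearing round.
3. Run ordinary rounds until $r<\eta$. Now $q=0$, and (S11) reduces to $r'=-r$, $\beta'=D_1$. By (S13), $D_1/\beta$ and $R=R_1$ keep decreasing. Again $O_\eta(1/\varepsilon)$ rounds suffice.

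When $c<c^*$, only the third stage is needed. It starts with $R=\theta_0^2<1$ and $D_1/\beta=\theta_0<1$.

The $d$ messages to $e_0$ have independent histories. So two of them close in the same ordinary round with total probability $O_\eta(\varepsilon^{-1}\cdot\varepsilon^2)$. A given message closes in the clearing round with probability at most $(1+c)\eta$. It remains open at the end with probability $r+cr^d\le(1+c)\eta$. Thus

$$\mathbb P(e_0\text{ is not good})\le O_\eta(\varepsilon)+2d(1+c)\eta ,$$

which can be made arbitrarily small.

Lemma 6 and (S2) now give, in linear time, covers of size at most $(\Phi(\mu_t)+\delta)n$ with high probability. Lemma 3 gives the matching lower bound. Hence $x(c)=\Phi(\mu_t)$ on $(c_1,c_2)$ and on $(0,c^*)$.

The equality extends to the endpoints by continuity. To run the algorithm at $c_1$ or $c_2$, first add or delete a small random fraction of the hyperedges, and cover any deleted ones separately. Together with Lemma 1 and Sec. III B, this proves Theorem 1. ∎

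## V. Replica symmetry breaking above the core threshold

Sec. IV and Lemma 3 show that replica symmetry holds for $c\le c^*$ and on $[c_1,c_2]$. To complete Theorem 2, we show that Lemma 4 applies to every maximizer of $\Phi$ when $c$ is slightly above $c^*$.

### A. Maximizers are fixed points

By weak compactness and continuity, $\Phi$ has a maximizer $\mu$. Let $G(\xi)=\mathbb P(h>\xi)$, let $\tilde G$ be the tail function of $(1-S)_+$, and put $\psi(z)=\int_0^z(\tilde G-G)$.

The variable $u$ has tail function $G^m$, and every law of $u$ on $[0,1]$ arises from some law of $h$. The second term of (3) is $\frac{cm}d\int_0^1(G^m)^{d/m}$. Moving the law of $u$ linearly towards $\delta_z$ therefore changes $\Phi$ at rate $c(\psi(z)-\mathbb E\psi(u))$. So $\psi$ attains its maximum at every point of $\Sigma=\operatorname{supp}\mu$.

On a gap of $\Sigma$, $G$ is constant and $\psi$ is concave. To the left of $\Sigma$ it is nonincreasing, and to the right it is nondecreasing. Hence $\psi$ is constant, and $\mu$ is a fixed point.

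### B. A test for all fixed points

For a fixed point, $\Sigma$ contains $0$ and $1$, and it contains $(1-\xi-\xi')_+$ whenever $\xi,\xi'\in\Sigma$. So $\Sigma$ is closed under $\xi\mapsto1-\xi$, and hence under nonnegative differences. Being a closed set, it is either $\{0,\frac1j,\dots,1\}$ for some $j\ge1$, or all of $[0,1]$.

Put $\Lambda=\mathbb E\,|[0,\varrho]\cap[g-\varrho',g]|$. In the first case, let $\omega$ be counting measure on the $j$ intervals between consecutive points. Then $Q_{\rm h}=\mathbb E\varrho/j$ and $Q_{\rm v}=\Lambda/j$.

In the second case, let $\omega$ be Lebesgue measure on the subintervals of $[0,1]$ of length $\eta$. Two points $\xi,\xi'\in[\eta,1-\eta]$ lie in a common interval with weight $(\eta-|\xi-\xi'|)_+$. Writing each squared length as a double integral gives

$$Q_{\rm h}=\tfrac23\eta^3\,\mathbb E\varrho+O(\eta^4),\qquad Q_{\rm v}=\tfrac23\eta^3\Lambda+O(\eta^4).$$

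In both cases, Lemma 4 applies as soon as

$$cm\Lambda/\mathbb E\varrho>1.\tag{S14}$$

### C. Expansion at the critical point

For an arbitrary fixed point, now write $a=\mathbb P(h=1)$, $b=\mathbb P(h>0)$ and $t=b/a-1$. Then

$$a=\mathrm e^{-cb^m}\le b\le\mathrm e^{-ca^m}.$$

As $c\downarrow c^*$, any limit point $y$ of $b^m$ satisfies $f(y)\le y\le f(f(y))$, where $f(y)=\exp(-\mathrm ey)$. The first inequality gives $y\ge1/\mathrm e$. Since $(f\circ f)'<1$ except at the fixed point $1/\mathrm e$, the second forces $y=1/\mathrm e$. Hence $t\to0$, uniformly over all fixed points.

If $t=0$, the ratio in (S14) is $\theta=cma^m$. It exceeds one because $\theta\mathrm e^\theta=cm>\mathrm e$.

Suppose $t>0$. All error terms below depend only on $d$. Let $Z$ and $U$ have the laws of $h$ and $u$ conditioned to lie in $(0,1)$. Then $G(\xi)=a(1+t\,\mathbb P(Z>\xi))$ on $[0,1)$, and

$$\mathbb E\varrho=\int_0^1G^{m-1},\qquad\Lambda=\mathbb E\int_0^gG(\xi)^{m-1}G(g-\xi)^{m-1}\,\mathrm d\xi .$$

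Expanding in $t$ gives

$$cm\Lambda/\mathbb E\varrho=cma^m\big(1+mt\,\mathbb EZ+O(t^2)\big).\tag{S15}$$

The number of summands of $S$ in $(0,1)$ has mean

$$\lambda=c(b^m-a^m)=cma^m\,t\,\big(1+\tfrac12(m-1)t+O(t^2)\big).$$

Let $p=\mathbb P(U+U'<1)$, where $U'$ is an independent copy of $U$. The identity $b-a=\mathbb P(0<S<1)$ gives $t=\lambda+p\lambda^2/2+O(t^3)$. Hence

$$cma^m=1-\tfrac12(m-1+p)\,t+O(t^2).\tag{S16}$$

Given $u\in(0,1)$, exactly one of its fields lies in $(0,1)$, except with probability $O(t)$. Given $0<S<1$, exactly one summand is positive, again except with probability $O(t)$. So the laws of $U$, $Z$ and $1-U$ are within $O(t)$ of each other in total variation. It follows that $\mathbb EZ=\frac12+O(t)$ and $p\le\frac12+O(t)$. By (S15) and (S16),

$$cm\Lambda/\mathbb E\varrho=1+\tfrac12(1-p)\,t+O(t^2)\ge1+\tfrac14t+O(t^2).$$

Thus (S14) holds for every fixed point when $c-c^*$ is positive and small. This proves Theorem 2. ∎

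## VI. The linear programming relaxation

Put $K=cm$, and assume $K_0\le K\le m^{1/6}$ with $K_0$ and $m$ large. Then $c\in(c_1,c_2)$. We use the notation of Sec. II and the fields of Lemma 5.

### A. Untied hyperedges form finite clusters

From $K=\kappa\exp(\theta+mt-m\ln(1+t))$ we get $mt\le\kappa\le K$. Hence $mt^2\le1$ and $K\le5\kappa$.

Consider a descending path of hyperedges in the tree. Call a connecting vertex *rare* if it lies in a hyperedge off the path. Call a hyperedge of the path *rare* unless its $m-1$ incoming fields from off the path are all positive and at least two of them equal $\frac12$.

When the expected number of paths is computed, these events are independent, by the Poisson property. Since $1-b\le t^2/2+\theta/m$ and $\theta=K\mathrm e^{-\kappa}$, each has probability at most

$$\max\big\{c,\ m(1-b)+(1+mt)a^{m-1}\big\}\le p:=K^2/m+5K\mathrm e^{-K/5}.$$

Take three consecutive hyperedges and their two connecting vertices, and suppose that none of the five is rare. Then both fields entering the middle hyperedge along the path are at least $\frac12$, so that hyperedge is tied.

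The expected number of descending paths from $e_0$ through $3k$ untied hyperedges is therefore $O((5pK^3)^k)$. For large $K_0$ and $m$ we have $5pK^3<1$. So all clusters of untied hyperedges are finite almost surely.

### B. The dual solution

Let $\ell'_e$ be the second smallest field entering $e$, counted with multiplicity. We choose $y_e\in[\ell_e,\ell'_e]$ so that $T_v=\sum_{e\ni v}y_e$ satisfies

$$T_v\le1\ \text{ if }S_v\le1,\qquad T_v\ge1\ \text{ if }S_v>1.\tag{S17}$$

On tied hyperedges $y_e=\ell_e$ is forced. A free vertex lies only in tied hyperedges, so it has $T_v=1$. For the other vertices, (S7) gives the following.

- If $S_v<1$, then $\ell_e=u_{e\to v}$ and $\ell_e'\le h_{v\to e}$ for all $e\ni v$. Whatever admissible value one hyperedge has, giving the others their lower values satisfies (S17).
- If $S_v>1$, then $\ell_e=h_{v\to e}$ and $\ell'_e=u_{e\to v}$ for all $e\ni v$. Whatever admissible value one hyperedge has, giving the others their upper values satisfies (S17).

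In each finite cluster, use independent labels to pick one hyperedge, give it its lower value, and apply these two rules outwards. This defines an invariant $y$ satisfying (S17).

On a finite hypergraph, any $y\ge0$ and any fractional cover $(z_v)$ with values in $[0,1]$ satisfy

$$\sum_vz_v\ge\sum_vz_vT_v-\sum_v(T_v-1)_+\ge\sum_ey_e-\sum_v(T_v-1)_+ .$$

Approximate $y$ by local rules. With high probability, the LP optimum divided by $n$ is then at least

$$\frac cd\,\mathbb Ey_{e_0}-\mathbb E(T_o-1)_+-o(1).$$

An untied hyperedge has exactly one vertex with $S_v>1$. A tied hyperedge with $\ell_e>0$ has none. So (S1) and (S17) give

$$\frac cd\,\mathbb Ey_{e_0}-\mathbb E(T_o-1)_+=\mathbb P(S>1)+\frac cd\,\mathbb E[\ell_{e_0};\,e_0\text{ tied}].$$

The same count gives

$$\mathbb E[S;\,S\le1]=\frac{cm}d\,\mathbb E\ell_{e_0}+\frac cd\,\mathbb E[\ell_{e_0};\,e_0\text{ tied}].$$

By (3), the dual value is therefore $\Phi(\mu_t)=x(c)$. The LP optimum never exceeds $\tau(H)$, so Theorem 3 follows. ∎
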